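# The Sample Complexity of Support Vector Learning with Limited Attribute Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that reads only $k$ of the $d$ attributes of each training example must fit a predictor on variables that it never observes jointly. For the squared loss, more examples compensate fully for the missing attributes. We determine the cost for the hinge, absolute and support vector regression losses. For $k\le d/2$, every attainable excess risk $\varepsilon$, up to a constant factor, has sample complexity
$$\tilde\Theta\Big(\frac{d}{k\varepsilon^2}\Big)+\frac1{\varepsilon^2}\exp\Big(\Theta\Big(\frac1{k\varepsilon^2}\Big)\Big).$$
The total number of attributes read matches that of a fully informed learner if and only if $k=\Omega(1/\varepsilon^2)$. For general $k<d$, the exponent is $(1/k-1/d)/\varepsilon^2$. Our method estimates the distribution of the residual from partial observations. Its characteristic function can be recovered at the cost of deconvolving Gaussian noise of variance $1/k-1/d$, whatever the dependence among the attributes.

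## 1 Introduction

Measurements are often costly. A patient in a study may agree to a few tests, although the final diagnostic rule will combine hundreds. Cesa-Bianchi, Shalev-Shwartz and Shamir (2010a) asked whether one can learn in this situation with the same total number of attributes as in the unrestricted setting. Hazan and Koren (2012) answered yes for ridge and Lasso regression. For non-smooth losses they had to relax the budget, and they left the dependence on the accuracy open. We answer the question for these losses under the original, hard budget.

Four lines of work are relevant.

**Limited attribute observation** goes back to Ben-David and Dichterman (1998). Hazan and Koren (2012) obtain $O(d/(k\varepsilon^2))$ examples for ridge regression. For support vector regression they obtain $O(d/k)\,e^{O(\log^2(1/\varepsilon))}$, with a budget that holds only in expectation. Such a budget permits reading an occasional example in full, which removes the difficulty studied here. Kukliansky and Shamir (2015) sample attributes according to their second moments, and Gonen et al. (2016) learn subspaces from partial observations. We use both ideas. For recent work on erasures, see *Learning with Erasures* (arXiv:2612.39885).

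**Non-smooth losses** are a known obstacle. Cesa-Bianchi et al. (2010b) estimate gradients of analytic losses from an unbounded random number of queries. Bullins, Hazan and Koren (2016), the closest earlier work, show that a hard budget limits the attainable precision for the absolute and hinge losses. They bound this limit from both sides. We ask how many examples are needed above the limit.

**Residual distributions** carry information about variables that are never jointly observed. This is the key idea of Guo, Wildberger and Schölkopf (2024), who use independence among causes to extract that information from higher residual moments. Our attributes are also never jointly observed, but may be arbitrarily dependent. We use the learner's own coin flips to estimate the characteristic function of the residual.

**Deconvolution and indistinguishability** provide our tools. Band-limited kernels and high-frequency perturbations are classical in deconvolution (Stefanski and Carroll, 1990; Fan, 1991). For Boolean functions, distributions with nearly equal $k$-wise marginals obey related exponential trade-offs (Bogdanov et al., 2016; Huang and Viola, 2022).

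Our contributions are:

- We prove lower bounds for adaptive learners, including one exponential in $(1/k-1/d)/\varepsilon^2$ (§3.2).
- We estimate the characteristic function of the residual without assumptions on the dependence among attributes (§3.3.2).
- We give a learner that matches the lower bounds up to logarithmic factors and the constant in the exponent. Its exponential term does not multiply the dimension (§3.3.3).

## 2 Limited Attribute Observation

Examples $(x,y)$ are drawn i.i.d. from an unknown distribution, with $x\in\mathbb R^d$ and Euclidean norm $\|x\|\le1$. The loss $\ell(u,y)$ is bounded, and it is convex and 1-Lipschitz in $u\in[-1,1]$. The risk of $w$ is $L(w)=\mathbb E\,\ell(w\cdot x,y)$.

The learner processes $m$ examples in turn. For each, it sees the label and at most $k$ attributes, chosen adaptively and possibly at random. It then outputs $\hat w$ with $\|\hat w\|\le1$.

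**Definition 1 (Sample complexity).** With the infimum over learners and the supremum over distributions, let
$$\mathcal R_m=\inf\,\sup\Big(\mathbb E L(\hat w)-\min_{\|w\|\le1}L(w)\Big),\qquad m^*(\varepsilon)=\min\{m:\mathcal R_m\le\varepsilon\}.$$

A fully informed learner needs $O(\varepsilon^{-2})$ examples, and so reads $O(d/\varepsilon^2)$ attributes in total.

## 3 Learning from Partially Observed Residuals

### 3.1 Problem Formulation

Our upper bounds hold for every loss in §2. The lower bounds need a kink.

**Definition 2 (V-shaped loss).** A loss is *V-shaped* if there are a label distribution $\nu$, a point $u_0$ with $0<|u_0|<1$, and $\beta,\rho>0$ such that $\psi(u)=\int\ell(u,y)\,d\nu(y)$ satisfies
$$\psi(u)=\psi(u_0)+\beta|u-u_0|\qquad\text{for }|u-u_0|\le\rho .$$

The standard non-smooth losses qualify:

- For the absolute loss $|u-y|$, take $y=1/2$.
- For the hinge loss $(\gamma-yu)_+$ with $0<\gamma<1$, take $y=1$ with probability $2/3$ and $y=-1$ otherwise. Up to scale, this is the usual hinge loss with norm bound $1/\gamma$.
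- For the support vector regression loss $(|u-y|-\gamma)_+$ with $0<\gamma<1$, take $u_0=(1-\gamma)/2$ and $y=u_0\pm\gamma$ with equal probabilities.

Throughout, we write
$$T=\frac1{k\varepsilon^2},\qquad \sigma^2=\frac1k-\frac1d .$$
Thus $dT$ is the ridge regression rate. Positive constants $c,C$ may change between occurrences. They depend only on the loss, and they are absolute in the upper bounds.

### 3.2 Challenges in Learning with a Hard Budget

**Theorem 1.** *Let the loss be V-shaped, $C\le k<d$, and $1/k\le\varepsilon\le c$.*

*(a) $m^*(\varepsilon)\ge c\,\big(dT+e^{c\sigma^2/\varepsilon^2}\big)$.*

*(b) If $k\le d/2$, then $m^*(\varepsilon)\ge c\,\big(dT+dT^2+\varepsilon^{-2}e^{cT}\big)$.*

*Moreover, if $C\le k\le d/2$, then $m^*(\varepsilon)=\infty$ for $\varepsilon<c/k$.*

The three terms in (b) have different sources. Estimating a mean costs $dT$. Finding a direction that is visible only through correlations between attributes costs $dT^2$. Locating the median of a partly hidden residual costs the exponential term. The last statement shows that, for $k\le d/2$, the accuracies treated below are all those attainable, up to a constant factor. Appendix A.1 contains the proof.

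### 3.3 Recovering the Residual Distribution

#### 3.3.1 Motivating Example

Let $w_i=1/\sqrt d$, let $x_i=\pm1/\sqrt d$ be fair coins, and let $k=d/2$. The unread attributes contribute an approximately Gaussian term of size $\sigma$ to the residual $y-w\cdot x$.

**Squared loss.** Only the second moment of the residual matters. It is a sum of terms that involve at most two attributes each, so the hidden term does no harm.

**Absolute loss.** Now the shape of the residual distribution near zero matters. Imputing the unread attributes blurs this shape at scale $\sigma$. To reach accuracy $\varepsilon\ll\sigma$, we must undo the blur up to frequency $1/\varepsilon$. For Gaussian noise, this multiplies the variance by $e^{\sigma^2/\varepsilon^2}$.

#### 3.3.2 With Dependent Attributes

In general, the hidden term is neither Gaussian nor independent of what was read. A suitable sampling rule nevertheless achieves the Gaussian cost.

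**Theorem 2.** *Fix $\|w\|\le1$, $\|x\|\le1$ and $\lambda>0$. Form $I\subseteq[d]$ by including each $i$ independently with probability $\pi_i=w_i^2/(w_i^2+\lambda)$. Put*
$$\Phi(\theta)=\prod_{i\in I}\Big(1+\frac{e^{\mathrm i\theta w_ix_i}-1}{\pi_i}\Big).$$
*Then, for all real $\theta$,*
$$\mathbb E\,\Phi(\theta)=e^{\mathrm i\theta\, w\cdot x},\qquad \mathbb E|\Phi(\theta)|^2\le e^{\lambda\theta^2},\qquad \mathbb E|I|\le\frac d{1+\lambda d}.$$
*The size of $I$ also satisfies two tail bounds.*

*(a) If $\lambda=8/\kappa$ for a positive integer $\kappa$, then $\Pr(|I|\ge\kappa)\le e^{-\kappa}$.*

*(b) If $\lambda=8\Lambda/d^2$ with $0<\Lambda\le d/2$, then $\Pr(|I|\ge d-\Lambda)\le e^{-\Lambda/9}$.*

At $\lambda=\sigma^2$, the bound on $\mathbb E|I|$ equals $k$. Since the label is observed, $e^{\mathrm i\theta y}\Phi(-\theta)$ is an unbiased estimate of the characteristic function of the residual. The tail bounds let us enforce a hard budget. See Appendix A.2 for the proof.

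#### 3.3.3 Learning with the Residual Distribution

We smooth the loss with a kernel of bandwidth $1/\varepsilon$, estimate its slope through Theorem 2, and run stochastic gradient descent. In $d$ dimensions, this pays the exponential factor for every direction. To avoid that, we first find a subspace of dimension at most $\varepsilon^{-2}$ that contains a good predictor. This stage needs only second moments.

**Theorem 3.** *For every loss in §2, every $k<d$ and every $C/k\le\varepsilon\le1$:*

*(a) $m^*(\varepsilon)\le C\,dT\,e^{CT}$.*

*(b) $m^*(\varepsilon)\le C\big(dT+dT^2\log^2d+\varepsilon^{-2}e^{CT}\big)$.*

*(c) If $k>d/2$, then $m^*(\varepsilon)\le C\varepsilon^{-5}e^{C\sigma^2/\varepsilon^2}$.*

Appendix A.3 gives the algorithm and the proof. Together with Theorem 1, this yields our main result.

**Corollary 4.** *Let the loss be V-shaped and $C/k\le\varepsilon\le c$.*

*(a) For every $k<d$,*
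$$\log m^*(\varepsilon)\asymp\frac{1/k-1/d}{\varepsilon^2}+\log\frac d{k\varepsilon}.$$

*(b) For $k\le d/2$,*
$$c\big(dT+\varepsilon^{-2}e^{cT}\big)\le m^*(\varepsilon)\le C\big(dT\log^3d+\varepsilon^{-2}e^{CT}\big).$$
*Moreover, $k\,m^*(\varepsilon)=O(d/\varepsilon^2)$ if and only if $k=\Omega(\varepsilon^{-2})$.*

*(c) For $C\le k\le d/2$,*
$$\mathcal R_m\asymp\begin{cases}\min\{1,\sqrt{d/(km)}\}, & m\le d,\\[4pt] \dfrac1{\sqrt{k\log(m/k)}}+\dfrac1k, & m\ge d\log^4d.\end{cases}$$

## 4 Conclusion

For non-smooth losses and $k\le d/2$, examples substitute for attributes until the excess risk reaches $1/\sqrt k$. Soon after that, progress becomes logarithmic in the number of examples, because the learner must deconvolve its own residual.

Some gaps remain. We do not identify the constant in the exponent, and the $dT^2$ terms differ by a factor $\log^2d$. For $k>d/2$ we determine only the order of $\log m^*$. Our lower bounds concern learners that output norm-bounded linear predictors.

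## Appendix A: Proofs

Both directions use the probability density $p(t)\propto(\sin(t/4)/t)^4$. It is even, is maximal at zero, and has a finite second moment. Its characteristic function $\varphi$ is a multiple of the fourfold convolution of the indicator of $[-1/4,1/4]$. Hence $\varphi\ge0$, $\varphi$ is supported in $[-1,1]$, and $p(0)\le1/\pi$.

### A.1 Theorem 1

#### A.1.1 Two Reductions

**Lemma 5.** *For a V-shaped loss there are constants $c,B$ such that $\mathcal R_m\ge c\,\mathcal R'_m$. Here $\mathcal R'_m$ is the minimax excess risk for the absolute loss in dimension $d-1$, with $|y|\le1$, comparators in the unit ball, and outputs of norm at most $B$.*

*Proof.* Fix $t_0\in(|u_0|,1)$ and put $t_1=\sqrt{1-t_0^2}$. Choose $0<\eta\le\min\{|u_0|,\rho/2\}$ so small that $((|u_0|+\eta)/t_0)^2+(\eta/t_1)^2\le1$.

Given an example $(x,y)$ for the absolute loss, draw a fresh label from $\nu$. Use the attribute vector $((u_0-\eta y)/t_0,\ \eta x/t_1)$ with probability $1/3$, and $(u_0/t_0,\ 0)$ otherwise. Each query to this vector needs at most one query to $x$.

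Write a predictor for the new problem as $(t,t_1w)$, so that $\|w\|\le B:=1/t_1$. Put $\zeta=t/t_0-1$. Its two predictions differ from $u_0$ by $\zeta(u_0-\eta y)+\eta(w\cdot x-y)$ and by $\zeta u_0$. Convexity gives $\psi(u)\ge\psi(u_0)+\beta|u-u_0|$ throughout $[-1,1]$. The risk is therefore at least
$$\psi(u_0)+\frac\beta3\big(\eta\,\mathbb E|w\cdot x-y|-2|\zeta u_0|\big)+\frac{2\beta}3|\zeta u_0|=\psi(u_0)+\frac{\beta\eta}3\,\mathbb E|w\cdot x-y| .$$
Equality holds when $t=t_0$ and $\|w\|\le1$, and these predictors lie in the unit ball. ∎

For the rest of A.1 we bound $\mathcal R'_m$. Unused coordinates are set to zero.

We use Assouad's method in the following form. Let $s$ be uniform on $\{\pm1\}^n$, let $v=s/\sqrt n$, and let $s^i$ be $s$ with entry $i$ flipped. Let $P_s$ be the law of the learner's transcript $\Pi$, including its random choices. Let $\Delta$ be the average of $\mathrm{TV}(P_s,P_{s^i})$ over $s$ and $i$.

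Convexity of total variation gives $\frac1n\sum_i\mathbb E\big|\mathbb E[s_i\mid\Pi]\big|\le\Delta$. Hence any estimate of $s$ errs on an expected fraction of at least $(1-\Delta)/2$ of the entries. Also $\mathbb E\|\mathbb E[v\mid\Pi]\|^2\le\Delta$, so every output of norm at most $B$ satisfies
$$|\mathbb E\langle\hat w,v\rangle|\le B\sqrt\Delta. \tag{1}$$
By Pinsker's and Jensen's inequalities,
$$\Delta\le\sqrt{H/(2n)},\qquad H=\max_s\sum_i\mathrm{KL}(P_s\|P_{s^i}). \tag{2}$$

#### A.1.2 The Term $dT$

Let $n=d-1$, $y=1$ and $\delta\le1/2$. Let the $x_i=\pm1/\sqrt n$ be independent with means $\delta v_i$. Then $L(w)\ge1-\delta\langle w,v\rangle$, with equality on the unit ball.

Reading attribute $i$ adds at most $C\delta^2$ to the $i$th divergence and nothing to the others. So $H\le Cmk\delta^2$. If $m\le cn/(k\delta^2)$, then (1) and (2) give an expected excess risk of at least $\delta/2$. Taking $\delta=C\varepsilon$ proves $m^*\ge c\,dT$.

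#### A.1.3 The Exponential Term

**Lemma 6.** *There is an absolute constant $\tau_0$ with the following property. Let $1\le r\le k$, $N=k+r$, $\tau_0\le\tau\le49r$ and $\omega=\sqrt{\tau/r}$. There are exchangeable laws $Q_\pm$ on $\{z\in\mathbb R^N:\|z\|\le5\sqrt N\}$ such that:*

*(a) Any adaptive reading of $k$ coordinates gives transcripts under $Q_+$ and $Q_-$ within total variation $Ce^{-\tau/4}$. If $\tau=49r$ and $r\ge k/4$, the distance can be made zero.*

*(b) Under $Q_\pm$, the law of $S=\omega\sum_iz_i$ is within total variation $p(0)/12$ of the density $p(t)(1\pm\sin2t)$.*

*Proof.* **Tilting.** Let $\Gamma=\mathcal N(0,I_N)$, and start with
$$dQ_\pm=Z^{-1}p(S)(1\pm\sin2S)\,d\Gamma,\qquad Z=\mathbb E_\Gamma\, p(S)\ge\frac c{\omega\sqrt N}.$$
The density of $S$ is proportional to $p(t)(1\pm\sin 2t)e^{-t^2/(2\omega^2N)}$, and $\omega^2N\ge\tau$. By dominated convergence, the distance in (b) tends to zero as $\tau\to\infty$.

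We may assume that exactly $k$ distinct coordinates are read. Under $\Gamma$, the values read are i.i.d. standard normal, even with adaptive choices. Given the transcript, so are the $r$ unread values.

Let $h(t)=p(t)\sin2t$, and let $f$ be the convolution of $h$ with $\mathcal N(0,\tau)$. The distance between the transcripts is
$$Z^{-1}\,\mathbb E_{G\sim\mathcal N(0,\omega^2k)}|f(G)|\le\frac{\|f\|_1}{Z\omega\sqrt{2\pi k}}\le C\|f\|_1 .$$
The transform $\hat f(\theta)=\hat h(\theta)e^{-\tau\theta^2/2}$ is supported on $1\le|\theta|\le3$, and $\hat h$ and $\hat h'$ are bounded. Cauchy–Schwarz and Plancherel give
$$\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)\le C(1+\tau)e^{-\tau/2}\le Ce^{-\tau/4}.$$

**Truncation.** Gaussian concentration gives $\Gamma(\|z\|>5\sqrt N)\le e^{-8N}$. Conditioning $Q_\pm$ on the ball therefore changes each law by at most $C\omega\sqrt Ne^{-8N}$. This is at most $Ce^{-\tau/4}$, because $\omega\le7$ and $\tau\le49N/2$. This proves (b) and the first claim of (a).

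**Exact matching.** The last step is in the spirit of Alon, Goldreich and Mansour (2003). Let $\mu=Q_+-Q_-$, and let $\mu_E$ be its image under zeroing all coordinates outside $E$. Put
$$\chi=\sum_{|A|\le k}\ \sum_{E\subseteq A}(-1)^{|A\setminus E|}\mu_E .$$
Zeroing the coordinates outside $F$ annihilates the inner sum unless $A\subseteq F$, in which case it leaves that sum unchanged. Möbius inversion then gives $\chi_F=\mu_F$ for $|F|\le k$.

The measure $\chi$ is exchangeable, has total mass zero, and is supported in the ball. If $\tau=49r$ and $r\ge k/4$, then $\tau\ge8N$, so $\|\chi\|\le C3^Ne^{-2N}$. This is arbitrarily small when $\tau_0$ is large.

Normalize $Q_++\chi^-$ and $Q_-+\chi^+$, where $\chi^\pm$ are the positive and negative parts of $\chi$. The resulting laws still satisfy (b) and have equal $k$-wise marginals. Their transcripts agree: given the learner's random choices, the event of reading a set $F$ with specified outcomes depends only on $z_F$. ∎

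**The medians differ.** We have $h(t)=\frac1{2\pi}\int\varphi(\theta)\sin((2+\theta)t)\,d\theta$. Multiply by $e^{-at}$, integrate over $t>0$, and let $a\downarrow0$. This gives
$$\int_0^\infty h(t)\,dt=\frac1{2\pi}\int_{-1}^1\frac{\varphi(\theta)}{2+\theta}\,d\theta\ge\frac{p(0)}3 .$$
The densities in Lemma 6(b) are at most $2p(0)$. It follows that
$$Q_\pm(\pm S>1/24)\ge1/2+p(0)/6.$$
Let $F_\pm(b)=\mathbb E_{Q_\pm}|S-b|$. Then $F_+$ has slope at most $-p(0)/3$ on $(-\infty,1/24)$, and the mirrored statement holds for $F_-$. Hence
$$F_\pm(b)-\min F_\pm\ge p(0)/72\qquad\text{whenever }\pm b\le0. \tag{3}$$
By Lemma 6(b), the medians of $S$ are bounded by an absolute constant.

**The learning problem.** Put $r=\lfloor\min\{k,d-k\}/3\rfloor$, and take $\tau_0\le\tau\le49r$. Then $N+r\le d-1$. Let $e=(1,\dots,1)/\sqrt N$ and $s\in\{\pm1\}^r$. Each example is one of the following, with equal probability:

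- $x=(e,0)$ and $y=1/2$.
- $x=\big(z/(10\sqrt N),\,-e_J/2\big)$ and $y=0$. Here $J$ is uniform on $[r]$, $e_J$ is a standard basis vector, and $z\sim Q_{s_J}$.

Write $w=(w',w'')$, $\alpha=\langle w',e\rangle$ and $\delta=1/(10N\omega)$. Note that $|\delta S|\le1/2$. Condition on $(J,S)$ and use exchangeability and Jensen's inequality:
$$L(w)\ge\tfrac12\big|\alpha-\tfrac12\big|+\tfrac12\,\mathbb E\big|\alpha\delta S-\tfrac12w''_J\big|\ge\frac\delta{4r}\sum_{j=1}^rF_{s_j}(w''_j/\delta).$$
Equality holds for $w'=e/2$. Choosing each $w''_j/\delta$ to be a median minimizes the right side. This comparator has squared norm at most $1/4+Cr\delta^2\le1/4+C/\tau\le1$, after increasing $\tau_0$. By (3), the excess risk is at least $c\delta$ times the fraction of indices with $s_j\hat w''_j\le0$.

Reveal $J$ to the learner for free. Flipping $s_j$ affects only examples with $J=j$, so coupling the examples one at a time gives $\Delta\le Cme^{-\tau/4}/r$. Therefore
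$$m\le c\,re^{\tau/4}\quad\Longrightarrow\quad\mathcal R_m\ge\frac{c\sqrt r}{k\sqrt\tau}. \tag{4}$$

**Choice of $\tau$.** The quantity $k^2\sigma^2$ lies between $\frac12\min\{k,d-k\}$ and $\min\{k,d-k\}$. Suppose $\sigma^2/\varepsilon^2$ exceeds a large constant. Since $k\varepsilon\ge1$, we then have $r\asymp k^2\sigma^2$. For a small constant $c_1$, the value $\tau=c_1r/(k\varepsilon)^2$ lies in $[\tau_0,49r]$, and (4) gives
$$m^*\ge c\,re^{c\sigma^2/\varepsilon^2}.$$
If $k\le d/2$, then $r\asymp\varepsilon^{-2}/T$ and $\sigma^2/\varepsilon^2\ge T/2$, so $m^*\ge c\,\varepsilon^{-2}e^{cT}$.

If instead $\sigma^2/\varepsilon^2$ is bounded, both exponential bounds follow from A.1.2. Finally, for $C\le k\le d/2$, the exact case of Lemma 6 gives $\Delta=0$ and $\delta\asymp1/k$. Thus $\mathcal R_m\ge c/k$ for every $m$.

#### A.1.4 The Term $dT^2$

Let $k\le d/2$, $n=\lfloor(d-1)/2\rfloor$, and $\delta=C_1\varepsilon\le1/2$ for a large constant $C_1$. We may assume $8/\sqrt n\le\delta\le1/\sqrt k$. If the upper inequality fails, then $dT^2\le C\,dT$. If the lower one fails, then $dT^2\le C\varepsilon^{-2}T^2$. The bounds already proved cover both cases.

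Let $e=(1,\dots,1)/\sqrt n$. With probability $1/2$, set $x=(e,0)$ and $y=1/2$. Otherwise, draw $\xi=\pm\delta$ uniformly. Given $\xi$, draw $\zeta,\zeta'\in\{\pm1\}^n$ with independent entries of mean $\xi$, and set
$$x=(\zeta,\ s_1\zeta'_1,\dots,s_n\zeta'_n)/\sqrt{2n},\qquad y=0 .$$
Write $w=(w',w'')$ and $\alpha=\langle w',e\rangle$. Jensen's inequality given $\xi$ yields
$$L(w)\ge\tfrac12\big|\alpha-\tfrac12\big|+\frac\delta{2\sqrt2}\big|\alpha+\langle w'',v\rangle\big|\ge\frac\delta{2\sqrt2}\Big(\frac12+\langle w'',v\rangle\Big).$$
The comparator $(e/2,-v/2)$ has risk at most $1/(4\sqrt n)\le\delta/32$. So the expected excess risk is at least $\delta/20$ whenever $|\mathbb E\langle\hat w'',v\rangle|\le1/4$.

It remains to bound $H$. Only examples with $y=0$ depend on $s$. Assume that exactly $k$ of the $2n$ coordinates are read, and let $M$ be the sum of the corresponding entries of $(\zeta,\zeta')$. With $b=\operatorname{artanh}\delta$, the observed values have probability
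$$2^{-k}(1-\delta^2)^{k/2}\cosh(bM).$$
Flipping $s_i$ has no effect unless its coordinate is read. In that case it changes $M$ by 2, so the likelihood ratio $\varrho_i$ satisfies
$$|\log\varrho_i|\le\min\{2b,\ 2b^2(|M|+2)\}.$$
Given the past, the sum of the divergences for this example is
$$\sum_i\mathbb E[\varrho_i-1-\log\varrho_i]\le Ck\delta^4\,\mathbb E(|M|+2)^2\le Ck^2\delta^4 .$$
Here we used that the entries read are i.i.d. given $\xi$, so $\mathbb EM^2\le k+k^2\delta^2\le2k$.

The chain rule gives $H\le Cmk^2\delta^4$. By (1) and (2), $m^*\ge cn/(k^2\delta^4)\ge c\,dT^2$. This completes the proof of Theorem 1. ∎

### A.2 Theorem 2

Coordinates with $w_i=0$ play no role. For the others, the factors
$$1+\mathbf 1\{i\in I\}\,(e^{\mathrm i\theta w_ix_i}-1)/\pi_i$$
are independent. Each has mean $e^{\mathrm i\theta w_ix_i}$ and second absolute moment
$$1+|e^{\mathrm i\theta w_ix_i}-1|^2\,\frac{1-\pi_i}{\pi_i}\le1+\lambda\theta^2x_i^2 .$$
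Multiplying proves the first two claims. The function $t\mapsto t/(t+\lambda)$ is increasing and concave, so $\sum_i\pi_i\le d/(1+\lambda d)$.

For (a), $\mathbb E|I|\le\kappa/8$. Hence $\Pr(|I|\ge\kappa)\le(\kappa/8)^\kappa/\kappa!\le(e/8)^\kappa\le e^{-\kappa}$.

For (b), the number of unread coordinates has mean $\mu\ge\lambda d^2/(1+\lambda d)\ge8\Lambda/5$. By the Chernoff bound, it is at most $\Lambda$ with probability at most $\exp(-(\mu-\Lambda)^2/(2\mu))\le e^{-\Lambda/9}$. ∎

### A.3 Theorem 3

It suffices to reach excess risk $O(\varepsilon)$ and then rescale $\varepsilon$. We may assume $\varepsilon\le1/2$, and that $k\varepsilon$ exceeds a large absolute constant.

#### A.3.1 Estimating the Slope

Extend $\ell(\cdot,y)$ to $\mathbb R$ linearly, using its one-sided slopes at $\pm1$. Its second derivative is a positive measure $\mu_y$ of mass at most 2. Define
$$\ell_\varepsilon(u,y)=\int\ell(u+\varepsilon t,y)\,p(t)\,dt .$$
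This loss is convex, 1-Lipschitz and within $C\varepsilon$ of $\ell$. Put $K_y(\theta)=\varphi(\varepsilon\theta)\int e^{-\mathrm i\theta t}\,d\mu_y(t)$, so that $|K_y|\le2$. Fourier inversion of $\ell_\varepsilon''$, followed by integration, gives
$$\ell'_\varepsilon(u,y)=\ell'_\varepsilon(0,y)+\frac1{2\pi}\int_{-1/\varepsilon}^{1/\varepsilon}K_y(\theta)\,\frac{e^{\mathrm i\theta u}-1}{\mathrm i\theta}\,d\theta .$$

Let $G$ be the real part of this expression with $e^{\mathrm i\theta u}$ replaced by $\Phi(\theta)$. For fixed $(w,x,y)$, Theorem 2 gives $\mathbb EG=\ell'_\varepsilon(w\cdot x,y)$. It also gives $\operatorname{Var}\Phi(\theta)\le e^{\lambda\theta^2}-1\le\lambda\theta^2e^{\lambda\theta^2}$. By Minkowski's inequality,
$$(\mathbb EG^2)^{1/2}\le1+\frac{2\sqrt\lambda}{\pi\varepsilon}\,e^{\lambda/(2\varepsilon^2)}\le2e^{\lambda/\varepsilon^2}. \tag{5}$$

To enforce a budget $\kappa$, draw $I$ first and read it only if $|I|<\kappa$. Use $\tilde G=G\,\mathbf 1\{|I|<\kappa\}$. This estimate still satisfies (5). By Cauchy–Schwarz, its bias is at most
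$$2e^{\lambda/\varepsilon^2}\Pr(|I|\ge\kappa)^{1/2}. \tag{6}$$

#### A.3.2 Descent in a Subspace: Parts (a) and (c)

Let $V$ be a known subspace of dimension $D\ge1$, with orthogonal projection $P$. Independently of $I$, draw $\kappa'$ indices i.i.d. with probabilities $h_i=\|Pe_i\|^2/D$. Let $\tilde x$ be the average of $x_iPe_i/h_i$ over these indices. Then $\mathbb E\tilde x=Px$ and $\mathbb E\|\tilde x\|^2\le1+D/\kappa'$.

Run projected stochastic gradient descent on the unit ball of $V$ with gradient estimate $\tilde G\tilde x$, and output the average iterate. Each step reads at most $\kappa-1+\kappa'$ attributes.

Suppose the gradient estimates have second moment at most $A^2$ and bias at most $\varepsilon$. The standard regret bound (Zinkevich, 2003) then gives expected excess risk at most $A/\sqrt m+2\varepsilon$ for $\ell_\varepsilon$. So if (6) is at most $\varepsilon$, then
$$m=C\,(1+D/\kappa')\,\varepsilon^{-2}e^{2\lambda/\varepsilon^2} \tag{7}$$
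examples give excess risk $O(\varepsilon)$ relative to the unit ball of $V$.

**Part (a).** Take $\kappa=\kappa'=\lfloor k/2\rfloor$ and $\lambda=8/\kappa$. Then $\lambda/\varepsilon^2\le\min\{CT,\kappa/4\}$. By Theorem 2(a), the bias is at most $2e^{-\kappa/4}\le\varepsilon$. Thus (7) is at most
$$C(1+D/k)\,\varepsilon^{-2}e^{CT}. \tag{8}$$
Taking $V=\mathbb R^d$ proves (a).

**Part (c).** If $T\le1$, use (a). Otherwise $d<2k<2\varepsilon^{-2}$. Take $V=\mathbb R^d$, $\kappa=k$, $\kappa'=1$ and $\lambda=8\Lambda/d^2$, where
$$\Lambda=\max\{d-k,\ 100\log(1/\varepsilon)\}\le d/2.$$
Since $d\varepsilon\ge40$, we have $\lambda/\varepsilon^2\le\Lambda/200$. By Theorem 2(b), the bias is at most $2e^{-\Lambda/20}\le2\varepsilon^5\le\varepsilon$.

If $\Lambda=d-k$, then $\lambda\le8\sigma^2$. Otherwise $e^{2\lambda/\varepsilon^2}\le1/\varepsilon$. In both cases (7) proves (c).

#### A.3.3 Finding the Subspace: Part (b)

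For $T\le1$, part (b) follows from (a). For $T\ge1$ we use the next lemma.

**Lemma 7.** *Let $T\ge1$. From $C\,dT^2\log^2d$ examples, one can compute a subspace $V$ such that, with probability at least $1-1/d$,*
$$\dim V\le\varepsilon^{-2}\qquad\text{and}\qquad\mathbb E|v\cdot x|\le4\varepsilon\ \text{ for all unit vectors }v\perp V.$$

On this event, projecting an optimal predictor onto $V$ increases its risk by at most $4\varepsilon$. By (8), descent in $V$ needs $C(1+T)\varepsilon^{-2}e^{CT}$ examples. If $V=\{0\}$, we output zero. The failure event adds at most $2/d\le\varepsilon$ to the expected excess risk. So the lemma implies (b).

*Proof of Lemma 7.* **Step 1: truncation.** Observe each attribute $n_0=\lceil C\varepsilon^{-2}\log d\rceil$ times. Let $t_i$ be the $\lceil n_0\varepsilon^2/2\rceil$th largest observed value of $|x_i|$, and put $\bar x_i=x_i\mathbf 1\{|x_i|\le t_i\}$. On a second batch of the same size, let $\hat s_i$ be the empirical mean of $\bar x_i^2$. The two batches use $O(dT\log d)$ examples.

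By the Chernoff and Bernstein bounds, with probability at least $1-1/(2d)$, every $i$ satisfies
$$\Pr(|x_i|>t_i)\le\varepsilon^2,\qquad\Pr(|x_i|\ge t_i)\ge\varepsilon^2/4,\qquad|\hat s_i-\mathbb E\bar x_i^2|\le\tfrac12\big(\mathbb E\bar x_i^2+\varepsilon^2t_i^2\big).$$
Condition on this event. Then $\varepsilon^2t_i^2\le4\,\mathbb Ex_i^2$. The weights $q_i=2\hat s_i+\varepsilon^2t_i^2+1/d$ therefore satisfy
$$q_i\ge\max\{\mathbb E\bar x_i^2,\ \varepsilon^2t_i^2,\ 1/d\},\qquad\sum_iq_i\le12 .$$
(If the computed sum exceeds 12, the algorithm returns $V=\{0\}$.) For every unit vector $v$, two applications of Cauchy–Schwarz give
$$\mathbb E|v\cdot(x-\bar x)|\le\varepsilon\sum_i|v_i|(\mathbb Ex_i^2)^{1/2}\le\varepsilon. \tag{9}$$

**Step 2: sampling.** Let $\kappa=\lfloor k/2\rfloor$. Call $i$ heavy if $q_i\ge24/\kappa$, and give each heavy index its own group. Pack the light indices greedily into groups of weight between $24/\kappa$ and $48/\kappa$, with the last group possibly lighter. There are at most $\kappa/2+1\le\kappa$ groups.

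Independently in each group, choose one index with probability $\pi_i$ proportional to $q_i$. Light indices have $\pi_i\ge\kappa q_i/48$. Let $a$ be the sum of $\bar x_ie_i/\pi_i$ over the chosen indices. Let $b$ be an independent repetition on the same example. Together they read at most $k$ attributes. With $\Sigma=\mathbb E\bar x\bar x^\top$,
$$\mathbb E\,ab^\top=\Sigma,\qquad\mathbb E\,aa^\top\preceq\Sigma+\frac{48}\kappa I_d,\qquad\mathbb E[\|a\|^2\mid x]\le\frac{Cd}k .$$

The heavy indices contribute at most 1 to $\|a\|^2$. Given $x$, the light groups contribute independent terms, each at most $t_i^2/\pi_i^2\le C\,dT/k$. Hence $\|a\|^2\le C\,dT$ always. By the Chernoff bound,
$$\|a\|^2\le C(dT/k)\log d \tag{10}$$
except with probability $d^{-10}$. The same holds for $b$.

**Step 3: covariance estimation.** Put $W=(\Sigma+\varepsilon^2I_d)^{-1/2}$. Let $Y=Wab^\top W$ if both $a$ and $b$ satisfy (10), and let $Y=0$ otherwise. Step 2 gives
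$$\|Y\|\le C\,dT^2\log d,\qquad\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\}\le\frac{Cd}{k\varepsilon^2}(1+CT)\le C\,dT^2 .$$
Since $T\le d$ and $1/\varepsilon\le d$, it also gives $\|\mathbb EY-W\Sigma W\|\le Cd^{-6}\le1/4$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Suppose i.i.d. $d\times d$ matrices satisfy $\|Y-\mathbb EY\|\le A$ and $\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\}\le A'$. Then the average of $n$ copies deviates from $\mathbb EY$ by at least $t$ with probability at most
$$2d\exp\Big(-\frac{nt^2}{2A'+2At/3}\Big).$$

Take $t=1/4$ and $n=\lceil C\,dT^2\log^2d\rceil$. Let $\hat\Sigma$ be the symmetrized average of $ab^\top$ over $n$ examples. With probability at least $1-1/(2d)$, no example violates (10) and the deviation is below $1/4$. On this event,
$$-\tfrac12(\Sigma+\varepsilon^2I_d)\preceq\hat\Sigma-\Sigma\preceq\tfrac12(\Sigma+\varepsilon^2I_d).$$

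Let $V$ be spanned by the eigenvectors of $\hat\Sigma$ with eigenvalue above $2\varepsilon^2$. Unit vectors $v\in V$ have $v^\top\Sigma v>\varepsilon^2$. Since $\operatorname{tr}\Sigma\le1$, we get $\dim V\le\varepsilon^{-2}$. Unit vectors $v\perp V$ have $v^\top\Sigma v\le5\varepsilon^2$. With (9), this gives $\mathbb E|v\cdot x|\le(1+\sqrt5)\varepsilon\le4\varepsilon$. ∎

### A.4 Corollary 4

**(a)** The lower bound is Theorem 1(a). For $k\le d/2$, the upper bound follows from Theorem 3(a) and $T\le2\sigma^2/\varepsilon^2$. For $k>d/2$, it follows from Theorem 3(c).

**(b)** The lower bound is Theorem 1(b). For the upper bound, use Theorem 3(b) when $T\le\log d$, and Theorem 3(a) with $d\le e^T$ otherwise. The last claim follows from
$$c(1+T)\le\frac{k\,m^*}{d/\varepsilon^2}\le Ce^{CT}.$$

**(c)** For $m\le d$, apply Theorems 1(a) and 3(a) with $\varepsilon$ a suitable constant multiple of $\min\{1,\sqrt{d/(km)}\}$. If this exceeds 1, use $\mathcal R_m\le2$.

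For $m\ge d\log^4d$, we have $d\log^2d\,\log^2m\le Cm$. The bound in Theorem 3(b) is therefore at most $m$ for $T=c\min\{\log(m/k),k\}$. This gives the upper bound.

For the lower bound, take $T=C\log(m/k)$. If the corresponding $\varepsilon$ is at least $1/k$, Theorem 1(b) gives $m^*(\varepsilon)>m$. Otherwise, use $\mathcal R_m\ge c/k$. ∎
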